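# Balanced Temporally-Biased Sampling for Online Model Management

Claude

*Autonomous unpublished manuscript*

## Abstract

The R-TBS algorithm of Hentschel, Haas and Tian maintains a sample of at most $n$ stream items. Its inclusion probabilities decay at an exact exponential rate, and its sample size has optimal mean and variance. Averages over the sample, however, can have error of order $n^{-1/2}$. We give a scheme, BR-TBS, with the same inclusion probabilities and the same sample-size distribution, whose error is of the optimal order $n^{-1}$. Items may carry arbitrary feature vectors of norm at most 1. At every time, the feature total of the sample deviates from its expectation by an $O(1)$-subgaussian vector. The constant does not depend on $n$, the dimension, the decay rate, the batch sizes or the length of the stream. The scheme stores at most $n+O(\log^2 n)$ items on every run. We also prove that schemes which update as R-TBS does, by conditionally unbiased steps, need $\Omega(n)$ additional items to reach this accuracy. For ridge regression on a saturated sample, the mean squared error caused by sampling falls from order $1/n$ to order $1/n^2$.

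## 1 Introduction

A model that is retrained on a sample of an evolving stream inherits the errors of that sample. Hentschel, Haas and Tian [12] showed how to control the sample's bias toward recent data exactly. At time $t$, give an item $i$ that arrived at time $t_i$ the weight $w_t(i)=e^{-\lambda(t-t_i)}$. Let $W_t$ be the total weight and put $C_t=\min(n,W_t)$. Their main result [12, Section 4.3] is that the R-TBS sample $S_t$ satisfies

$$\Pr[i\in S_t]=p_t(i):=\frac{C_t}{W_t}\,w_t(i),\qquad |S_t|\in\{\lfloor C_t\rfloor,\lceil C_t\rceil\},\tag{1}$$

and therefore has maximal expected size and minimal size variance.

The sample size is just one of the totals on which a retrained model depends. Others include counts of overlapping groups, covariances and gradients. Let each item carry a feature vector $v_i\in\mathbb R^d$ with $\|v_i\|\le1$, and define the *imbalance*

$$D_t=\sum_{i\in S_t}v_i-\sum_i p_t(i)v_i .$$

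Then $D_t/C_t$ is the error made in estimating the time-decayed average of the features. Property (1) keeps $D_t$ bounded when all features are equal. Our goal is to keep it of constant order in each direction for arbitrary features, while retaining (1) and almost the same number of stored items. Three natural approaches fall short.

**Ignoring the features:** R-TBS never inspects the items. For any such scheme, some features in $\{-1,1\}$ give an imbalance of order $\sqrt n$.

**Balancing at every update:** One could replace the downsampling step of R-TBS by a feature-aware unbiased rounding. Each rounding error is then small, but the errors accumulate. With room for $n+m$ items, we show that every such scheme has worst-case imbalance $\Omega(\sqrt{n/m})$.

**Balancing rarely:** One could postpone evictions until the inclusion probabilities have halved. This gives constant imbalance, by a combination of known rounding techniques that we call H-TBS. But it doubles the footprint.

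**BR-TBS:** Our main result, Theorem 4.2, is that constant imbalance needs only $O(\log^2 n)$ additional items. Balanced Reservoir-Based TBS (BR-TBS) satisfies (1) exactly, and

$$\mathrm E\,e^{\langle z,D_t\rangle}\le e^{300^2\|z\|^2/2}\qquad\text{for all } t \text{ and all } z\in\mathbb R^d .$$

The new ingredient is the *drain*, a recursive structure that evicts items continually, and accepts new ones, without accumulating error. Compared with R-TBS, the scheme pays for the additional items, $O(\log^2 n)$ auxiliary vectors, $O(n)$ scalars, and $d\,\mathrm{polylog}(n)$ amortized time per update.

**Organization:** Section 2 fixes the model and recalls the tools we use. Section 3 develops a rounding primitive and H-TBS. Section 4 presents BR-TBS and the lower bounds, and Section 5 applies them to regression. Sections 6 and 7 cover related work and open questions. Longer proofs are in the appendices.

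## 2 Setting and Prior Schemes

**Setting:** Batches of arbitrary size arrive at times $t=1,2,\ldots$, and $U_t$ is the set of items seen by time $t$. The stream, including its features, is fixed in advance but unknown to the algorithm. A discarded item cannot be recovered. As in [12], arithmetic on real numbers is exact. Throughout,

$$L=\max(2,\lceil\log_2 2n\rceil),\qquad N=2^L,\qquad \ell=L+1 .$$

**Elementary operations:** The target vector $p$ evolves by two operations. $\mathrm{Scale}(\theta)$ multiplies every entry by $\theta\in(0,1]$, and $\mathrm{Add}(i,q_i)$ creates an entry $p(i)=q_i\in(0,1]$.

To see this, maintain $W$ and $\rho=\min(1,n/W)$, with $\rho=1$ when $W=0$. Write $\rho'$ for the updated value of $\rho$.

- A time step replaces $W$ by $e^{-\lambda}W$ and performs $\mathrm{Scale}(e^{-\lambda}\rho'/\rho)$.
- An arriving item replaces $W$ by $W+1$ and performs $\mathrm{Scale}(\rho'/\rho)$ followed by $\mathrm{Add}(i,\rho')$.

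Both scale factors are at most 1, and the total $C=\sum_i p(i)$ never exceeds $n$.

**Subgaussian vectors:** Write $Z\in\mathrm{SG}(a)$ if $\mathrm E\,e^{\langle z,Z\rangle}\le e^{a\|z\|^2/2}$ for all $z$. Convexity and iterated expectation give two rules.

- **(S1)** If every $Z_j\in\mathrm{SG}(a)$, with any joint law, and $\sum_j|c_j|\le c$, then $\sum_jc_jZ_j\in\mathrm{SG}(c^2a)$.
- **(S2)** If $Z\in\mathrm{SG}(a)$ is $\mathcal F$-measurable and $Z'\in\mathrm{SG}(a')$ conditionally on $\mathcal F$, then $Z+Z'\in\mathrm{SG}(a+a')$.

**Latent samples:** R-TBS stores a set of full items and at most one partial item. We use a more general latent sample: a vector of *masses* $x(i)\in[0,1]$ that vanishes on discarded items. Our algorithms maintain

$$\mathrm E\,x(i)=p(i),\qquad \sum_i x(i)=C.\tag{2}$$

**Online signing:** We use the following theorem of Aden-Ali [1], and call its algorithm a *signer*. Appendix A recalls his proof.

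**Lemma 2.1 ([1]).** *There is an online randomized algorithm that assigns signs $\varepsilon_j\in\{-1,1\}$ to any fixed sequence of vectors $v_j\in\mathbb R^d$ of norm at most 1, such that $\mathrm E\,\varepsilon_j=0$ and every prefix sum $\sum_{j\le k}\varepsilon_jv_j$ is in $\mathrm{SG}(9)$. It stores three vectors and takes $O(d)$ time per sign.*

The input to a signer must not depend on its own earlier choices. We therefore give each component its own independent random tape and connect components without feedback. Conditioning on a component means fixing its tape.

## 3 Halving-Based TBS

We first build a device that rounds a stream of probabilities to 0 and 1, preserving their sum and leaving few items undecided. It leads directly to a balanced sampler with twice the desired footprint.

### 3.1 Gates

A *gate* has a nondecreasing clock $u\in[0,1)$. Item $i$ arrives at clock value $s_i$ with a vector $v_i$ of norm at most 1 and a probability $\pi_i$. We require $\sum_i\pi_i\le N$. Here and in every other clocked component, put

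$$y_u(i)=\frac{1-u}{1-s_i}\qquad(u\ge s_i).$$

The item receives the *value* $R(i)=\pi_i$. It passes through a pivotal stage, and then through bit stages $k=L,L-1,\ldots,1$.

**Pivotal stage:** Let $f_i$ be the fractional part of $NR(i)$. If $f_i=0$, the item moves on. Otherwise it waits for a second item $j$ with $f_j>0$. Put $a=\min(1,f_i+f_j)$ and $b=f_i+f_j-a$. Replace $(f_i,f_j)$ by $(a,b)$ with probability $(f_i-b)/(a-b)$, and by $(b,a)$ otherwise, changing $NR(i)$ and $NR(j)$ by the same amounts. Each item whose value is now a multiple of $1/N$ moves on. At least one does.

**Bit stage $k$:** Incoming values are multiples of $2^{-k}$. An even multiple moves on, and an odd multiple waits for the next odd multiple. When a pair $i,j$ forms at clock $u$, the stage's own signer receives

$$\tfrac13\bigl(v_i-v_j,\ y_u(i)v_i-y_u(j)v_j\bigr)\in\mathbb R^{2d}$$

and returns $\varepsilon$. We add $\varepsilon2^{-k}$ to $R(i)$ and subtract it from $R(j)$. Both items move on.

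An item that leaves stage 1 is *decided*, and $\tau_i$ denotes the clock at that moment. Its value is 1 (*accepted*) or 0 (*rejected*).

**Lemma 3.1.** *Put $V=116$. For a fixed input, the following hold between arrivals, at clock $u$.*

*(a) $\mathrm E\,R(i)=\pi_i$ and $\sum_iR(i)=\sum_i\pi_i$.*

*(b) At most $\ell$ items are undecided, and none is undecided if $\sum_i\pi_i$ is an integer.*

*(c) $\bigl|\sum_i(R(i)-\pi_i)y_u(i)\bigr|\le\ell u$.*

*(d) Summing over decided items, $\sum_i(\tau_i-s_i)\le\ell u$ and $\sum_i(1-y_{\tau_i}(i))\le\ell\ln\frac1{1-u}$.*

*(e) Both $\sum_i(R(i)-\pi_i)v_i$ and $\sum_i(R(i)-\pi_i)y_u(i)v_i$ are in $\mathrm{SG}(V)$.*

A gate also rounds a given mass vector $x$ with total $C\le N$. Append a dummy item with mass $\lceil C\rceil-C$ and vector 0, pass everything through a new gate, and return the accepted real items. Call this $\mathrm{Round}(x)$. By the lemma, the result has inclusion probabilities $x(i)$, size $\lfloor C\rfloor$ or $\lceil C\rceil$, and imbalance in $\mathrm{SG}(V)$.

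### 3.2 The H-TBS Algorithm

Divide the operations into *epochs*. The clock $u$ of an epoch is defined by letting $1-u$ be the product of the scale factors since the epoch began. The epoch ends when $u=1/2$; a Scale operation that would overshoot is split in two. The items stored at the start of an epoch are treated as added at clock 0, with $q_i$ equal to their current masses.

In a *loose epoch*, an item added at clock $s_i$ gets the number $a_i=q_i/(1-s_i)$.

- If $a_i>1$, it is stored with mass $(1-u)a_i$.
- Otherwise it enters the epoch's gate with probability $a_i$. Its mass is $(1-u)R(i)$, and it is discarded if rejected.

H-TBS runs loose epochs. To output a sample, it applies Round to a copy of the masses.

**Theorem 3.2.** *H-TBS satisfies (1), stores at most $2C+\ell$ items, and has $D_t\in\mathrm{SG}(20^2)$ for every $t$.*

*Proof.* Lemma 3.1(a) preserves (2), and Round then gives (1). We have $\sum_i a_i=C/(1-u)\le2C\le N$, and at most $\sum_i a_i+\ell$ items are stored.

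Let $Y=\sum_i(x(i)-p(i))v_i$, and let $Y^0$ be its value at the start of the current epoch. Then

$$Y=(1-u)Y^0+Z,\tag{3}$$

where $Z\in\mathrm{SG}(V)$ conditionally on all earlier epochs. Unrolling (3) and adding the error of Round, (S2) gives the parameter $V+V\sum_{j\ge0}4^{-j}+V<400$. ∎

## 4 Balanced Reservoir-Based TBS

To avoid the factor 2, we must evict items throughout an epoch. Passing the stored items repeatedly through one gate would make its input depend on its output. Using a new gate for every pass would add a new error each time. The drain avoids both problems.

### 4.1 The BR-TBS Algorithm

Let $h$ be the least integer with $2^h\ge N/\ell$, so that $1\le h\le L$. A *drain* has a clock that steps through the multiples of $2^{-h}$, which we call grid points. Items enter it with mass 1. It maintains masses with expectations $y_u(i)$, and it *releases* items, whose mass is 0 from then on. Section 4.2 gives the construction.

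The total mass in a drain fluctuates slightly, whereas (2) requires an exact total. We therefore set aside $K=85\ell^2$ items to absorb the fluctuation. A *tight epoch*, which requires $C\ge K+\ell$ at its start, runs as follows.

**Setup:** Pass the inherited masses through a new gate, replace them by the resulting values, and discard the zeros. By Lemma 3.1(a,b), at least $K$ values equal 1. Choose $K$ such items as *absorbers* and store them for the whole epoch. Treat all other inherited items as added at clock 0, with their new masses. Let $\bar v$ be the mean feature of the absorbers, and put $v_i^*=(v_i-\bar v)/2$.

**Admission:** Each added item enters an *admission gate* with probability $q_i$ and vector $v_i^*$. A rejected item is discarded. An accepted item waits for the first grid point $g_i\ge\tau_i$. It then enters the drain with vector $\omega_iv_i^*$, where $\omega_i=y_{g_i}(i)$.

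**Eviction:** The drain's clock is $\underline u$, the epoch clock rounded down to the grid. It passes through every intermediate grid point when $u$ jumps. Items released by the drain are discarded.

**Masses:** Write $x'(i)$ for the drain's masses, and put $\gamma=(1-u)/(1-\underline u)$. A non-absorber has mass

$$x(i)=\begin{cases}R(i)\,y_u(i)&\text{if it has not entered the drain},\\ \gamma\,\omega_i\,x'(i)&\text{if it has}.\end{cases}$$

Every absorber has mass $1-u-\delta/K$, where

$$\delta=\sum_{i\text{ not an absorber}}\bigl(x(i)-q_iy_u(i)\bigr).$$

BR-TBS runs a tight epoch whenever $C\ge K+\ell$ at the start of the epoch. Otherwise it runs a loose epoch, which it ends early as soon as $C\ge K+\ell$. The epoch boundaries are thus deterministic. A sample is output by applying Round to a copy of the masses.

### 4.2 Draining

The drain is a binary tree of height $h$. A node of height $k$ has a clock that steps through the multiples of $2^{-k}$ in $[0,1]$. A leaf holds its items with mass 1 at clock 0, and releases all of them at clock 1. An internal node uses its first child while $u<1/2$, and its second child afterward.

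The idea is to let the first child evict twice as fast as necessary, and then reprieve half of its victims. Only half of the child's error reaches the parent. At the midpoint the child has released everything, so its error disappears. Reprieved items go to the second child, and never meet the same signer again.

Reprieves cost time, so we omit them once the error has been damped enough. Name nodes by binary strings, with the empty string as root and children $\alpha0$ and $\alpha1$. Let $r(\alpha)$ count the zeros after the first 1, with $r(\alpha)=0$ if there is no 1. Put $r_0=\lceil\log_2\ell\rceil$. Node $\alpha$ uses $\kappa=1/2$ if $r(\alpha)<r_0$, and $\kappa=1$ otherwise.

Below, $u$, $s_i$ and $v_i$ refer to the node's own clock and input. Put $\phi_u(i)=(1-2u)/(1-2s_i)$.

**First half ($u<1/2$):**

1. An arriving item enters an *entry gate*, whose clock is $2u$, with vector $v_i$ and probability
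$$\pi_i=\frac{1-2s_i}{2\kappa(1-s_i)}\in[0,1].$$
Unless and until it is accepted, the node holds it with mass $1-\kappa R(i)(1-\phi_u(i))$. In particular, rejected items have mass 1.

2. On acceptance, let $\omega_i$ be the current value of $\phi_u(i)$. The item enters the first child, whose clock is $2u$, with vector $\omega_iv_i$. While the child holds it with mass $x'(i)$, its mass in the node is $1-\kappa+\kappa\omega_ix'(i)$.

3. When the child releases it, the item enters an *exit gate*, whose clock stays at 0, with vector $v_i$ and probability $1-\kappa$. Its mass is now its value $Q(i)$ in that gate. The node releases it if it is rejected, and holds it otherwise.

**Midpoint:** When $u$ reaches $1/2$, the first child releases its remaining items into the exit gate. The node evaluates the masses above with $\phi_{1/2}=0$ and applies Round. The selected items enter the second child at its clock 0, with vectors $v_i$. The others are released. Both gates and the first child are deleted.

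**Second half ($u\ge1/2$):** Arrivals go directly to the second child, whose clock is $2u-1$. The node adopts that child's masses and releases. By induction, every node has released everything when its clock reaches 1.

**Theorem 4.1.** *Suppose that a drain receives a fixed input of at most $N$ items, with vectors of norm at most 1. Between operations, at any clock $u<1$, its masses lie in $[0,1]$ and satisfy:*

*(a) $\mathrm E\,x(i)=y_u(i)$;*

*(b) $\sum_i(x(i)-y_u(i))v_i\in\mathrm{SG}(45V)$;*

*(c) $\bigl|\sum_i(x(i)-y_u(i))\bigr|\le39\ell^2u$;*

*(d) $\sum_{i\text{ unreleased}}(1-x(i))\le18\ell^2$.*

Parts (c) and (d) hold on every run. The factor $u$ in (c) keeps the absorbers' masses from exceeding 1.

### 4.3 Properties of BR-TBS

We can now state the main result.

**Theorem 4.2.** *For all integers $n,d\ge1$, every $\lambda\ge0$, and every stream with features of norm at most 1, BR-TBS has the following properties at every time $t$.*

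*(i) $\Pr[i\in S_t]=(C_t/W_t)w_t(i)$ for all $i\in U_t$, and $|S_t|\in\{\lfloor C_t\rfloor,\lceil C_t\rceil\}$.*

*(ii) $D_t\in\mathrm{SG}(300^2)$.*

*(iii) On every run, after each operation, it stores at most $C+105\ell^2\le n+O(\log^2n)$ items, together with $O(\log^2n)$ vectors in $\mathbb R^d$ and $O(n)$ scalars.*

*(iv) Its expected total update time is $O\bigl(d\ell^5(1+|U_t|+\lambda t)\bigr)$. Outputting a sample takes $O(nd\ell)$ time.*

By (i), $|S_t|$ has the same distribution as under R-TBS. The bound $|S_t|\le n$ and both optimality theorems of [12] therefore carry over. By (ii), with probability at least $1-\eta$, any $M$ prespecified pairs of a time $t$ and a unit vector $z$ all satisfy

$$|\langle z,D_t\rangle|\le300\sqrt{2\ln(2M/\eta)} .$$

The next theorem shows that (ii) is optimal up to the constant, and that R-TBS is far from it.

**Theorem 4.3.** *Consider a scheme satisfying (1), and a time at which $C_t\ge1$ and all $p_t(i)\le1/2$.*

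*(a) Some features in $\{0,1\}$ give $\mathrm{Var}[D_t]\ge3/16$.*

*(b) If the scheme ignores the features, then some features in $\{-1,1\}$ give $\mathrm{Var}[D_t]\ge C_t/2$.*

*Proof.* For (a), use the indicator of a set whose total probability $a$ lies in $[1/4,3/4]$. An integer-valued variable with mean $a$ has variance at least $a(1-a)$. For (b), averaging $\mathrm{Var}[D_t]$ over independent uniform signs $v_i$ gives $\sum_ip_t(i)(1-p_t(i))\ge C_t/2$. ∎

A better downsampling rule cannot close this gap. Call a scheme *stepwise unbiased* if it has latent masses $x_t$, adapted to a filtration $\mathcal F_t$, such that for $i\in U_t$,

$$\Pr[i\in S_t\mid\mathcal F_t]=x_t(i),\qquad \mathrm E[x_{t+1}(i)\mid\mathcal F_t]=\frac{p_{t+1}(i)}{p_t(i)}\,x_t(i).$$

This class contains R-TBS. It also contains every variant that rescales its masses and then applies an unbiased rounding with fresh randomness, whether or not the rounding uses the features.

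**Theorem 4.4.** *Let $m\ge1$ be an integer such that $16m$ divides $n$. There are a decay rate, a stream with $d=16m$, and a time $t$ with the following property. For every stepwise unbiased scheme that satisfies (1) and stores at most $n+m$ items, some coordinate of $D_t$ has variance at least $n/(4096m)$.*

With the footprint of BR-TBS, such schemes thus have worst-case imbalance $\Omega(\sqrt n/\log n)$.

**Remark 1.** The proofs of Theorem 4.2(i)–(iii) apply to any fixed sequence of Scale and Add operations with $C\le n$. They cover uniform reservoir sampling ($\lambda=0$) and real-valued arrival times. They also cover the probabilities $w_i\min(1/\max_jw_j,\ n/\sum_jw_j)$ used in [14] for arbitrary item weights.

## 5 Application: Linear Regression

Let item $i$ be an example $(a_i,b_i)\in\mathbb R^k\times\mathbb R$ with $\|a_i\|\le1$ and $|b_i|\le1$. Fix $\mu>0$ and a time with $W_t>0$. Let $\beta^*$ and $\hat\beta$ minimize, respectively,

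$$F(\beta)=\sum_{i\in U_t}\frac{w_t(i)}{W_t}(\langle a_i,\beta\rangle-b_i)^2+\mu\|\beta\|^2,\qquad 
\hat F(\beta)=\frac1{C_t}\sum_{i\in S_t}(\langle a_i,\beta\rangle-b_i)^2+\mu\|\beta\|^2 .$$

**Corollary 5.1.** *Run BR-TBS with $v_i=(a_ia_i^{\mathsf T},b_ia_i)/\sqrt2$. Then*

$$\mathrm E\|\hat\beta-\beta^*\|^2\le\frac{2\cdot300^2\,k\,(1+\|\beta^*\|^2)}{\mu^2C_t^2}.$$

*Proof.* Since $\nabla F(\beta^*)=0$, coordinate $j$ of $\nabla\hat F(\beta^*)$ equals $(2\sqrt2/C_t)\langle(e_j\beta^{*\mathsf T},-e_j),D_t\rangle$. Its second moment is at most $8\cdot300^2(1+\|\beta^*\|^2)/C_t^2$. Strong convexity gives $\|\hat\beta-\beta^*\|\le\|\nabla\hat F(\beta^*)\|/(2\mu)$. ∎

For comparison, suppose that $W_t\ge2n$. Take $k=1$, $a_i=1$, and the signs from Theorem 4.3(b) as the $b_i$. Then R-TBS has mean squared error at least $1/(2n(1+\mu)^2)$.

## 6 Related Work

**Time decay and sampling:** The closest work is [12], which supplies the problem and the idea of a latent sample. Its authors later treated general decay functions approximately [13] and arbitrary item weights exactly [14]. Chao's scheme [4] and VarOpt [7] maintain fixed-size samples with capped probabilities. None of these schemes uses features.

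**Balanced sampling:** For a static population, the cube method [9] balances given features, and the Gram–Schmidt walk [3] achieves $O(1)$-subgaussian rounding error. Tillé [19] studies balanced selection from a stream. Cohen, Cormode and Duffield obtain constant discrepancy for hierarchies and intervals, either offline or in two passes [5]. They also study structure-aware sampling of streams [6]. Karnin and Liberty [15] turn discrepancy bounds into weighted streaming coresets, with a multiplicative space overhead. We know of no earlier scheme that combines (1), dimension-free constant imbalance for arbitrary features, and $n+o(n)$ stored items.

**Discrepancy:** The self-balancing walk [2] introduced subgaussian online signing, and Kulkarni, Reis and Rothvoss [16] reached a constant parameter. Aden-Ali [1] made this efficient, building on the Gaussian fixed-point walk [17]. Our gate combines his signer with pivotal sampling [8], bit-by-bit rounding [18], and the paired halving used in kernel thinning [10]. The damping of a child's error in the drain was suggested by the conversion of signs into orderings used by Harvey and Samadi [11] for a fixed set of vectors. The contributions here are the drain, its combination with absorbers to keep the sample size exact, and Theorem 4.4.

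## 7 Conclusion

The inclusion probabilities and sample-size guarantees of R-TBS are compatible with optimal-order balance of arbitrary features, at a cost of $O(\log^2n)$ additional items.

The result has limits. The stream must not react to the sampler's random choices, and the features must be explicit finite-dimensional vectors. Totals outside their linear span remain unbiased, but we prove no concentration for them. The constants have not been optimized and we report no experiments; H-TBS may be preferable when twice the memory is available. It remains open whether constant imbalance is possible with no additional items at all.

## A Online Signing

The following proof of Lemma 2.1 is from [1]. Take independent standard Gaussian vectors $G,G'$, and set $G_1=G$ and $G_{2,3}=-G/2\pm\sqrt3\,G'/2$. Each $G_j$ is standard Gaussian, and their sum is 0.

A zero input receives a fair sign. On input $v\ne0$, move $G_j$ by $+v$ or $-v$ with respective probabilities

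$$a_j=\tfrac13\min\bigl(1,e^{-\langle G_j,v\rangle-\|v\|^2/2}\bigr),\qquad b_j=\tfrac13\min\bigl(1,e^{\langle G_j,v\rangle-\|v\|^2/2}\bigr),$$

and otherwise leave it in place. This is a Metropolis step, so $G_j$ remains standard Gaussian. We have $a_j,b_j\le1/3$. We also have $a_j+b_j\ge1/3$, because the two exponentials sum to at least $2e^{-1/2}>1$.

We couple the three moves so that they sum to $\pm v$. Put $c=(\sum_j(a_j+b_j)-1)/2$. The bounds above give $0\le c\le a_j+b_j$, as well as $\sum_ja_j\ge c$ and $\sum_jb_j\ge c$. Hence the intervals $[c-\min(c,b_j),\ \min(c,a_j)]$ are nonempty. Their left ends sum to at most $2c$, and their right ends sum to at least $c$. Choose $c_j$ in these intervals with $c\le\sum_jc_j\le2c$.

With probability $c$, move all three vectors, not all in the same direction, with $G_j$ moving by $+v$ with conditional probability $c_j/c$. This is possible because $\{q\in[0,1]^3:1\le\sum_jq_j\le2\}$ is the convex hull of the nonconstant 0–1 vectors. Otherwise move exactly one vector: $G_j$ moves by $+v$ with unconditional probability $a_j-c_j$, and by $-v$ with unconditional probability $b_j-c+c_j$. These probabilities sum to $1-c$, and the marginals are correct.

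Output the sign of the total move. Every prefix sum equals $G_1+G_2+G_3$, so it is in $\mathrm{SG}(9)$ by (S1). All prefix sums have mean zero, and therefore so do the signs. ∎

## B Proofs

### Proof of Lemma 3.1

*(a)* Every step preserves the sum of the values and keeps them in $[0,1]$. A pivotal step has conditional mean zero. Given the preceding stages, a bit stage has a fixed input, and its signs have mean zero.

*(b)* Each of the $\ell$ stages holds at most one item. If the pivotal stage holds one, the total is not a multiple of $1/N$. Otherwise, if $k$ is the largest index of an occupied bit stage, the total is an odd multiple of $2^{-k}$. In neither case is it an integer.

*(c)* Number the items $1,\ldots,m$ in order of arrival, and put $P_j=\sum_{i\le j}(R(i)-\pi_i)$. Just after item $j$ was processed, $P_j$ was 0. Since then, at most $\ell$ of its terms have changed, each by at most 1. Thus $|P_j|\le\ell$ and $P_m=0$. The numbers $y_u(i)$ are nondecreasing in $i$ and lie in $[1-u,1]$. Summation by parts gives the bound.

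*(d)* By (b), $\sum_i\int_{s_i}^{\tau_i}\psi\le\ell\int_0^u\psi$ for any $\psi\ge0$. Take $\psi=1$ and $\psi(s)=1/(1-s)$, and use $1-y\le\ln(1/y)$.

*(e)* We bound the contribution of each stage to either sum.

For the pivotal stage, cut the input into runs after each item at which the cumulative sum of the original $f_i$ reaches or passes a new integer. The runs are deterministic. There are at most $N^2+1$ of them, because $\sum_if_i\le N\sum_i\pi_i\le N^2$.

A run changes only its own items and the item waiting at its start. Their $f$-values stay nonnegative, with a constant total below 2. Given earlier runs, its contribution in direction $z$ therefore has mean zero and lies in an interval of length $4\|z\|/N$. By Hoeffding's lemma and (S2), the whole stage has parameter at most $4(N^2+1)/N^2\le8$.

For bit stage $k$, condition on the preceding stages. Its contribution to the first sum is $3\cdot2^{-k}$ times the first block of a signer prefix sum. A pair formed at clock $u'$ contributes to the second sum the vector

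$$\varepsilon2^{-k}\,\frac{1-u}{1-u'}\,\bigl(y_{u'}(i)v_i-y_{u'}(j)v_j\bigr).$$

The factors $(1-u)/(1-u')$ are nondecreasing along the sequence of pairs and lie in $[0,1]$. Summation by parts expresses the stage's contribution as $3\cdot2^{-k}$ times a combination of second blocks of prefix sums, with absolute coefficients totalling at most 2. By (S1), either contribution is in $\mathrm{SG}(324\cdot4^{-k})$.

Finally, (S2) gives the parameter $8+324\sum_{k\ge1}4^{-k}=116$. ∎

### Proof of Theorem 4.1

For a node with fixed input, at clock $u<1$, write

$$Z=\sum_i(x(i)-y_u(i))v_i,\qquad \delta=\sum_i(x(i)-y_u(i)),\qquad \Delta=\sum_{i\text{ unreleased}}(1-x(i)).$$

Primes denote the corresponding quantities of the active child, and $y'(i)$ is that child's target. Define the deterministic number

$$\Gamma=\begin{cases}0&\text{at a leaf},\\ 1+\kappa\Gamma'&\text{in the first half},\\ 2(1-u)+\Gamma'&\text{in the second half}.\end{cases}$$

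We prove by induction on the height that

$$\mathrm E\,x(i)=y_u(i),\qquad Z\in\mathrm{SG}(5V\Gamma),\qquad|\delta|\le\ell^2\Gamma,\qquad\Delta\le2\ell^2\Gamma.\tag{4}$$

The definitions keep all masses in $[0,1]$. An item enters any given node at most once, so every gate receives total probability at most $N$. At a leaf, $u=0$ and (4) is trivial.

*Induction, first half:* The choice of $\pi_i$ gives $y_u(i)=1-\kappa\pi_i(1-\phi_u(i))$. For an accepted item, $\omega_iy'(i)=\phi_u(i)$. Checking the three mass formulas yields

$$x(i)-y_u(i)=-\kappa(R(i)-\pi_i)(1-\phi_u(i))+\kappa\omega_i(x'(i)-y'(i))+\bigl(Q(i)-(1-\kappa)\bigr).\tag{5}$$

The second term is present only if the item has entered the child. The third is present only if it has entered the exit gate.

Conditioning on the entry gate fixes the child's input. Conditioning also on the child fixes the exit gate's input. Each term of (5) thus has mean zero.

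Multiply (5) by $v_i$ and sum. Since $\phi_u$ is the entry gate's own function $y$, the first sum is in $\mathrm{SG}(4V)$ by Lemma 3.1(e) and (S1). The second is $\kappa Z'$. The third is conditionally in $\mathrm{SG}(V)$. By (S2), $Z$ has parameter $5V+5V\kappa^2\Gamma'\le5V\Gamma$.

Put $\Lambda=\sum_{i\text{ accepted}}(1-\omega_i)$. Since $1-2u\ge2^{-h}$, Lemma 3.1(d) gives

$$\Lambda\le\ell\ln\frac1{1-2u}\le\ell L.\tag{6}$$

Summing (5), and using Lemma 3.1(a,c) and $|x'(i)-y'(i)|\le1$, we obtain

$$|\delta|\le\kappa\,(2\ell u+\Lambda+|\delta'|).\tag{7}$$

This is at most $\ell^2+\kappa|\delta'|\le\ell^2\Gamma$.

Among unreleased items outside the child, only the at most $2\ell$ undecided ones can have mass below 1. An item inside the child has $1-x(i)\le\kappa[(1-\omega_i)+(1-x'(i))]$. Hence $\Delta\le2\ell+\Lambda+\kappa\Delta'\le2\ell^2\Gamma$.

*Induction, second half:* Call an item *early* if $s_i<1/2$. For such an item, let $\tilde x(i)$ be its mass just before the midpoint rounding, and let $X(i)$ indicate that it is selected. At the midpoint, $\phi_{1/2}=0$ and $x'=y'=0$. Thus (5) gives

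$$X(i)-y_{1/2}(i)=-\kappa(R(i)-\pi_i)+\bigl(Q(i)-(1-\kappa)\bigr)+\bigl(X(i)-\tilde x(i)\bigr),$$

with the middle term present only for items that entered the exit gate. These differences have mean zero. Their sum has absolute value at most 1, because only Round changes the total. Their sum against the $v_i$ is in $\mathrm{SG}(3V)$.

For $u\ge1/2$,

$$x(i)-y_u(i)=2(1-u)\bigl(X(i)-y_{1/2}(i)\bigr)+\bigl(x'(i)-y'(i)\bigr).$$

Here the first term is present only for early items, and the second only for items that entered the second child. Conditioning on the first half and the midpoint rounding fixes that child's input. So the means are correct, and $Z$ has parameter $3V\cdot4(1-u)^2+5V\Gamma'\le5V\Gamma$. Moreover, $|\delta|\le2(1-u)+|\delta'|$ and $\Delta=\Delta'$. This proves (4).

*Bounding $\Gamma$:* We claim that $\Gamma\le9$ at every node whose name contains no 1. Follow the active path down from such a node. Split it into segments, each consisting of a possibly empty run of second-half nodes followed by one first-half node or the leaf. There are at most $h+1\le\ell$ segments.

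Along a run, $2(1-u)$ doubles at each step and never exceeds 1. The terms of a segment therefore total at most $2+1=3$. The first $r_0$ first-half nodes on the path have $\kappa=1/2$. So segment $j\ge0$ enters $\Gamma$ with a factor of at most $2^{-\min(j,r_0)}$, and

$$\Gamma\le3\,(2+\ell\,2^{-r_0})\le9 .$$

Applied at the root, this proves (a), (b) and (d).

*Proof of (c):* We show by induction that a node of height $k$ whose name contains no 1 satisfies $|\delta|\le(36\ell^2+3k\ell)u$. This is trivial at a leaf. For $u\ge1/4$, it follows from $|\delta|\le9\ell^2$. For $u<1/4$, (6) gives $\Lambda\le4\ell u$, and then (7) with $\kappa=1/2$ gives

$$|\delta|\le3\ell u+\tfrac12\bigl(36\ell^2+3(k-1)\ell\bigr)2u=(36\ell^2+3k\ell)u .$$

At the root, $k=h\le\ell$, which proves (c). ∎

### Proof of Theorem 4.2

We first analyze a tight epoch. Condition on all earlier epochs and on the setup gate. The numbers $q_iy_u(i)$, together with $1-u$ for each absorber, sum to $C$. Since $y_u(i)\ge1/2$, we have $\sum_iq_i\le2n\le N$. So the admission gate has a valid input and accepts at most $N$ items. Conditioning on it fixes the drain's input.

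Let $y'(i)=(1-\underline u)/(1-g_i)$ be the drain's target, so that $\gamma\omega_iy'(i)=y_u(i)$. For a non-absorber,

$$x(i)-q_iy_u(i)=(R(i)-q_i)y_u(i)+\gamma\omega_i(x'(i)-y'(i)),\tag{8}$$

with the last term present only if the item has entered the drain.

*The masses are valid:* For every accepted item,

$$1-\omega_i=\frac{g_i-s_i}{1-s_i}\le2(\tau_i-s_i)+2^{1-h}.\tag{9}$$

Let $\delta'=\sum_i(x'(i)-y'(i))$. Since $1-y'(i)\le u$,

$$\sum_i|x'(i)-y'(i)|\le\sum_i(1-x'(i))+\sum_i(1-y'(i))\le2Nu+|\delta'| .$$

Now sum (8). Using (9), Lemma 3.1(c,d), $N2^{-h}\le\ell$, $h\ge1$ and Theorem 4.1(c), we get

$$\begin{aligned}|\delta|&\le\ell u+|\delta'|+\sum_i(1-\omega_i)|x'(i)-y'(i)|\\&\le\ell u+|\delta'|+2\ell u+2^{1-h}(2Nu+|\delta'|)\\&\le7\ell u+2|\delta'|\le85\ell^2u=Ku .\end{aligned}$$

Each absorber therefore has mass in $[1-2u,1]\subseteq[0,1]$. All other masses lie in $[0,1]$ by definition.

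The absorbers make the total exactly $C$. Both terms of (8) have mean zero, so $\mathrm E\,\delta=0$ and every mass has the correct conditional mean. The setup gate preserves means and totals as well. Thus tight epochs preserve (2), as loose epochs do. Applying Round proves (i).

*Imbalance:* Including the absorbers, the error introduced after setup is

$$\sum_i(x(i)-q_iy_u(i))v_i-\delta\bar v=2\sum_i(x(i)-q_iy_u(i))v_i^*,$$

where the sums run over non-absorbers. By (8), Lemma 3.1(e), Theorem 4.1(b) and (S2), this is in $\mathrm{SG}(4\cdot46V)$. The setup gate adds at most $V$ to the parameter. So (3) holds in both kinds of epoch, with $Z\in\mathrm{SG}(185V)$ conditionally on earlier epochs.

An epoch that ends early is followed by a tight epoch. Of any two consecutive completed epochs, at least one therefore scales by $1/2$. Unrolling (3) and adding the error of Round, we find that $D_t$ has parameter at most

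$$185V\Bigl(1+\sum_{j\ge0}4^{-\lfloor j/2\rfloor}\Bigr)+V=\Bigl(185\cdot\frac{11}3+1\Bigr)116<300^2 .$$

This proves (ii).

*Stored items:* The number of stored items equals $C+\sum_{i\text{ stored}}(1-x(i))$. In a tight epoch, absorbers and items undecided at admission contribute at most $K+\ell$ to the sum. An accepted item waiting for its grid point contributes at most $1-\omega_i$. An item in the drain contributes at most $(1-\gamma)+(1-\omega_i)+(1-x'(i))$, where $1-\gamma\le2^{1-h}$. By (9) and Theorem 4.1(d), the sum is at most

$$K+\ell+2\ell u+4N2^{-h}+18\ell^2\le103\ell^2+6\ell\le105\ell^2,$$

since $\ell\ge3$. In a loose epoch $C<K+\ell+1$, so at most $2C+\ell\le C+105\ell^2$ items are stored.

*Other memory:* Only the active path of the drain exists at any moment. It has $O(\ell)$ gates, and hence $O(\ell^2)$ signer vectors. Each item sits in one place, and its vector at any node is a scalar multiple of $v_i^*$. Masses are computed only when needed.

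Beyond $O(1)$ scalars per item, we record the factors $\omega_i\ne1$ on the active path. Such a factor arises only if the item is undecided in an entry gate while the clock advances. A node of height $k$ thus creates at most $\ell2^k$ of them. Their total number is at most $2\ell2^h<4N$. This proves (iii).

*Time:* Create a node only when an item first enters it, and skip clock steps that affect no existing node. Each entry of an item into a node then accounts for $O(d\ell)$ work.

Let $T_r$ bound the expected number of nodes that an item enters in the subtree of $\alpha$, over all inputs and all names $\alpha$ that contain a 1 and have $r(\alpha)=r$. When $\kappa=1$, an item enters at most one child. So $T_{r_0}\le\ell$.

For $r<r_0$, consider the chain $\alpha,\alpha1,\alpha11,\ldots$, which has at most $\ell$ nodes. After the first node at which the item is early, it enters any further chain node at clock 0. From there it proceeds to the next with conditional probability $1/2$. It therefore enters at most $1+2=3$ first children of the chain in expectation. Hence $T_r\le\ell+3T_{r+1}$, and $T_0=O(3^{r_0}\ell)=O(\ell^3)$.

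The whole tree consists of at most $\ell$ nodes with no 1 in their names, together with their second subtrees. So an item costs $O(d\ell^5)$ expected time per epoch.

A tight epoch inherits $O(C)$ items. The values of $C$ at the starts of epochs sum to at most $4|U_t|$, because targets halve at least every second epoch. A loose epoch inherits $O(\ell^2)$ items, at cost $O(d\ell)$ each. Finally, the product of all scale factors up to time $t$ is at least $e^{-\lambda t}/\max(1,|U_t|)$, so there are $O(1+|U_t|+\lambda t)$ epochs. Consecutive Scale operations with no arrival or output between them can be merged. These bounds give the update time.

For output, computing a mass takes $O(\ell)$ time and Round takes $O(d\ell)$ time per item. This proves (iv). ∎

### Proof of Theorem 4.4

Put $d=16m$, $k=n/d$ and $\theta=e^{-\lambda}=1-1/(2k)$. The first batch has $n$ items, with $k$ items carrying each standard basis vector; these form $d$ classes. Every later batch has $8m=n(1-\theta)$ items with feature 0. Then $W_t=C_t=n$ for all $t$.

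Let $M_t$ be the total latent mass of a class, and let $\operatorname{dist}(\cdot)$ denote distance to the nearest integer. The number of stored items in the class exceeds $M_t$ by at least $\operatorname{dist}(M_t)$. At most $n+m$ items are stored, and their expected total mass is $n$. So the average over classes of $\mathrm E\operatorname{dist}(M_t)$ is at most $m/d=1/16$.

The variables $\xi_t=M_{t+1}-\theta M_t$ are martingale differences. The number $M_t/(2k)=M_t-M_{t+1}+\xi_t$ lies in $[0,1/2]$, so it equals its own distance to the integers. Therefore

$$\frac{M_t}{2k}\le\operatorname{dist}(M_t)+\operatorname{dist}(M_{t+1})+|\xi_t| .$$

For $t\le k$, the left side has mean $\theta^{t-1}/2\ge1/4$, since $\theta^k\ge1/2$. The class average of $\mathrm E|\xi_t|$ is thus at least $1/8$, and that of $\mathrm E\,\xi_t^2$ is at least $1/64$. By orthogonality,

$$\mathrm{Var}[M_{k+1}]\ge\sum_{t=1}^k\theta^{2(k-t)}\,\mathrm E\,\xi_t^2 ,$$

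and the class average of the right side is at least $k/256$.

The number of class members in $S_{k+1}$ has conditional mean $M_{k+1}$, so its variance is no smaller than $\mathrm{Var}[M_{k+1}]$. Some coordinate of $D_{k+1}$ therefore has variance at least $k/256=n/(4096m)$. ∎
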